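\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\G}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\p}{\partial}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title[Weak damping as a viscosity]{Periodic weak damping acts as a viscosity for the Korteweg--de Vries equation on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The weak damping of Capistrano-Filho acts on the deviation of a solution from its mean over an open set. We repeat it periodically along the real line, with any positive gain, and study the resulting Korteweg--de Vries equation. Every solution with data in $L^2$ tends to zero in $L^2$. For data of any size in $L^1\cap L^2$, the $L^2$ norm is $O(t^{-1/4})$, and the solution lies within $O(t^{-3/4}\log t)$ of the solution of a viscous Burgers equation with the same data. The viscosity is given by a cell problem. When one interval is damped in each period, the viscosity has an explicit finite limit as the gain $k$ tends to infinity, unless the gaps have length in $2\pi\Z$, in which case it grows like $k^{2/3}$.
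\end{abstract}
\maketitle

\section{Introduction}

\subsection{Historical review}
Dissipation is usually added to the Korteweg--de Vries (KdV) equation in one of two ways. A friction $a(x)u$ removes both mass and energy. It may be confined to part of the domain, and it has been a standard feedback since the work of Menzala, Vasconcellos and Zuazua \cite{MVZ}. A viscosity $-\nu u_{xx}$ removes energy and conserves mass, but it is an unbounded operator and acts everywhere.

Russell and Zhang \cite{RZ} used on the circle a feedback of a third kind, which is bounded, localized and mass conserving. Capistrano-Filho \cite{CF} proposed the version
\begin{equation}\label{G}
Gu=1_\omega\Big(u-\frac1{|\omega|}\int_\omega u\,dx\Big)
\end{equation}
and called it \emph{weak damping}. On a compact domain such a feedback produces exponential decay, as a friction does. We show that on the line it behaves like a viscosity.

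\subsection{Motivation and setting of the problem}
In \cite[Section 1.2]{CF} the operator \eqref{G} is introduced on the circle and on the line, and is then analyzed on a bounded interval. On the line, \eqref{G} requires $|\omega|<\infty$, so it has almost no effect, for a long time, on a wave placed far away. It is natural to repeat the mechanism in every period.

Fix $L>0$, a nonempty open set $\omega\subset(0,L)$ and a gain $k>0$. Put
\[
\omega_j=\omega+jL,\qquad m_j(u)=\frac1{|\omega|}\int_{\omega_j}u\,dx,\qquad
\G u=\sum_{j\in\Z}1_{\omega_j}\big(u-m_j(u)\big),
\]
and consider real solutions of
\begin{equation}\label{kdv}
\begin{cases}
u_t+u_x+uu_x+u_{xxx}+k\G u=0&\text{in }\R\times(0,\infty),\\
u(x,0)=u_0(x)&\text{in }\R.
\end{cases}
\end{equation}
We write $\|\cdot\|_q$ for the norm of $L^q(\R)$, and $\|\cdot\|=\|\cdot\|_2$. Since $\G$ is an orthogonal projection,
\begin{equation}\label{energy}
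\|u(t)\|^2+2k\int_0^t\|\G u\|^2\,d\sigma=\|u_0\|^2 .
\end{equation}
Each damper leaves the mass of its own cell unchanged, and there is no boundary through which mass can escape.

\medskip
\noindent\textbf{Stabilization problem:} \emph{Do all solutions of \eqref{kdv} tend to zero? If so, at what rate and with what profile, and how does the profile depend on the gain?}

\subsection{Previous results}
On a bounded interval, a localized friction stabilizes large solutions \cite{MVZ,Pazoto,RoZ}. The same is true of the weak damping.

\medskip
\noindent\textbf{Theorem $\mathcal A$} \cite{CF}: \emph{The solutions of $u_t+u_x+uu_x+u_{xxx}+Gu=0$ in $(0,L)$, with $u(0,t)=u(L,t)=u_x(L,t)=0$, decay exponentially in $L^2(0,L)$, uniformly for data in bounded sets.}
\medskip

On the circle, Laurent, Rosier and Zhang \cite{LRZ} proved that a mass conserving feedback drives large solutions exponentially to their mean. These results rely on compactness and unique continuation.

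On unbounded domains, the results on localized damping that we know concern frictions. In \cite{CCFN,PR} the friction is bounded below near infinity. Wang and Zhou \cite{WZ} allow periodic damping sets for small data. For large data they require the undamped set to have finite measure.

For a true viscosity the behavior is different. Given $\nu>0$ and $M\in\R$, let
\begin{gather*}
\Gamma_t(x)=(4\pi\nu t)^{-1/2}e^{-(x-t)^2/(4\nu t)},\\
V_M(x,t)=-2\nu\,\p_x\log\Big(1+\big(e^{-M/(2\nu)}-1\big)\int_{-\infty}^x\Gamma_t\Big).
\end{gather*}
The function $V_M$ is the \emph{diffusion wave} of mass $M$ of the Burgers equation
\begin{equation}\label{burgers}
V_t+V_x+VV_x=\nu V_{xx}.
\end{equation}
It satisfies $\|V_M(t)\|=t^{-1/4}\|V_M(1)\|$. The next result is due to Amick, Bona and Schonbek (the decay) and to Karch (the profile).

\medskip
\noindent\textbf{Theorem $\mathcal B$} \cite{ABS,Karch}: \emph{If $u_0\in L^1\cap H^2(\R)$ has mass $M$, the solution of $u_t+u_x+uu_x+u_{xxx}=\nu u_{xx}$ satisfies $\|u(t)\|=O(t^{-1/4})$ and $t^{1/4}\|u(t)-V_M(t)\|\to0$.}
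\medskip

For localized data the next term has amplitude $t^{-1}\log t$ \cite{KR}, which corresponds to $t^{-3/4}\log t$ in $L^2$; see also \cite{Fukuda}. Parabolic equations with periodic coefficients have self-similar asymptotics governed by homogenized coefficients \cite{DZ}. In all these works the dissipation controls $\|u_x\|$. In \eqref{energy} it controls no derivative, and it does not compare the values of $u$ in different cells. We know of no earlier decay result for \eqref{kdv}, even for its linearization.

\subsection{Main results and heuristic of the proofs}
Throughout, periodic means $L$-periodic. Let $\eta$ be the periodic solution with zero mean of the \emph{cell problem}
\begin{equation}\label{cell}
\eta'+\eta'''=k\,\G(x+\eta),
\end{equation}
and define the \emph{effective viscosity}
\begin{equation}\label{nu}
\nu=\frac kL\int_\omega|G(x+\eta)|^2\,dx .
\end{equation}
Lemma \ref{lem:cell} shows that $\eta$ exists and that $\nu>0$. From now on $\nu$ has this value. Solutions of \eqref{kdv} are those of Proposition \ref{prop:wp}.

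\begin{theorem}\label{th1}
For every $u_0\in L^2(\R)$, the solution of \eqref{kdv} satisfies $\|u(t)\|\to0$ as $t\to\infty$.
\end{theorem}

\begin{theorem}\label{th2}
For every $R>0$ there is $C=C(L,\omega,k,R)$ with the following property. If $\|u_0\|_1+\|u_0\|\le R$ and $V$ solves \eqref{burgers} with $V(0)=u_0$, then for all $t\ge0$
\begin{align}
\|u(t)\|&\le C(1+t)^{-1/4},\label{decay}\\
\|u(t)-V(t)\|&\le C(1+t)^{-3/4}\log(2+t).\label{rate}
\end{align}
Consequently $t^{1/4}\|u(t)-V_M(t)\|\to0$, where $M=\int u_0$. If also $xu_0\in L^1(\R)$, then $\|u(t)-V_M(t)\|=O(t^{-3/4}\log t)$.
\end{theorem}

Thus $t^{-1/4}$ is the exact rate whenever $M\ne0$. No smallness or smoothness of the data is needed, and $L$, $\omega$ and $k$ are arbitrary. The last result describes the viscosity produced by a large gain.

\begin{theorem}\label{th3}
Let $\omega=(0,l)$ with $0<l\le L$, and let $\delta=L-l$ be the length of the gaps. As $k\to\infty$,
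\[
\nu\to\frac1{2L}\Big(2+l\cot\frac\delta2\Big)^2\quad\text{if }\delta\notin2\pi\Z,
\qquad
\nu\sim\frac{l^2}{3L}\,k^{2/3}\quad\text{if }\delta\in2\pi\Z .
\]
\end{theorem}

The proofs of Theorems \ref{th1} and \ref{th2} have three ingredients.

The first is an observability inequality for large solutions, in which the dissipation controls a quantity equivalent to $\int\min(1,\xi^2)|\hat u|^2d\xi$. It follows, without any compactness argument, from a Carleman estimate with a linear weight that absorbs the nonlinear term at the $L^2$ level. That estimate adapts H\"ormander's observation \cite{Hor} that $P(D)$ dominates the derivatives of its symbol on compactly supported functions.

The second is a corrected local average of $u$, which solves \eqref{burgers} up to errors controlled by the observed quantity. Correctors and two-scale expansions come from periodic homogenization \cite{BLP}.

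The third is a weighted estimate for the primitive of the difference between this average and $V$. It uses an exponential test function, a classical device for quadratic gradient terms \cite{BMP}. The Hopf--Cole transformation, already used for large data in \cite{ABS}, then gives the rate.

\subsection{Structure of the work}
Section \ref{S2} collects facts on \eqref{kdv}, \eqref{cell} and \eqref{burgers}. Theorems \ref{th1} and \ref{th2} are proved in Section \ref{S3}. Section \ref{S4} contains the proof of Theorem \ref{th3} and some comments. The Carleman estimate is proved in Appendix \ref{App}.

\section{Well-posedness and preliminary results}\label{S2}

We write $\langle f,g\rangle=\int_\R fg$ and
\[
\cL=\p_x+\p_x^3+k\G,\qquad \cL^*=-\p_x-\p_x^3+k\G .
\]

\subsection{The damped KdV equation}
Let $X^b$ be the space with norm $\|(1+|\tau+\xi-\xi^3|)^b\hat u(\xi,\tau)\|_{L^2(\R^2)}$. By \cite{Bourgain,KPV} and the change of variable $x\mapsto x-t$, there are $\frac12<b<b_1<1$ such that
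\begin{equation}\label{bil}
\|\p_x(u_1u_2)\|_{X^{b_1-1}}\le C\|u_1\|_{X^b}\|u_2\|_{X^b}.
\end{equation}

\begin{proposition}\label{prop:wp}
For $u_0\in L^2(\R)$, problem \eqref{kdv} has a unique solution $u\in C([0,\infty);L^2)$ that belongs to $X^b$ locally in time. It satisfies \eqref{energy}. For every $\Psi$ of class $C^1$ in time with values in $H^3(\R)$,
\begin{equation}\label{weak}
\frac d{dt}\langle u,\Psi\rangle=\langle u,\Psi_t-\cL^*\Psi\rangle+\frac12\langle u^2,\Psi_x\rangle .
\end{equation}
\end{proposition}

\begin{proof}
We have $\|\G u\|_{X^{b_1-1}}\le\|\G u\|_{X^0}\le\|u\|_{X^b}$. Hence the contraction argument of \cite{KPV} applies, on a time interval that depends only on $k$ and $\|u_0\|$.

Multiplication by $1_{(0,t)}$ is bounded on $X^{1-b_1}$, because $0<1-b_1<\frac12$. By \eqref{bil}, the form $\int_0^t\langle\p_x(u_1u_2),u_3\rangle$ is therefore continuous on $(X^b)^3$. By density it vanishes when $u_1=u_2=u_3$. Mollifying the equation in $x$, computing the energy and passing to the limit gives \eqref{energy}. So the solution is global. Finally $u\in C^1([0,\infty);H^{-3})$, which gives \eqref{weak}.
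\end{proof}

\subsection{The cell problem}
The function $\G x$ is bounded and periodic, with zero mean. Equation \eqref{cell} reads $\cL^*\eta=-k\G x$.

\begin{lemma}\label{lem:cell}
Let $f$ be bounded and periodic, with zero mean. Each of the equations $\cL a=f$ and $\cL^*a=f$ has a unique periodic solution $a\in W^{3,\infty}(\R)$ with zero mean. Moreover, with $\chi=x+\eta$,
\begin{equation}\label{nu2}
\nu=\frac kL\int_\omega x\,G\chi\,dx>0 .
\end{equation}
\end{lemma}

\begin{proof}
Between the periodic spaces $H^3$ and $L^2$ of functions with zero mean, $\cL$ and $\cL^*$ are compact perturbations of the isomorphisms $\pm\p_x^3$. If $a$ is in the kernel of either one, multiplication by $a$ and integration over a period give $\G a=0$. Then $a'+a'''=0$, so $a$ is analytic. Being constant on $\omega$ and of zero mean, it vanishes. The Fredholm alternative gives existence and uniqueness, and the equation shows that $a'''$ is bounded.

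Multiplying \eqref{cell} by $\eta$ gives $\int_\omega\eta\,G\chi=0$, whence the equality in \eqref{nu2}. If $\nu=0$, then $\eta'+\eta'''=0$, so $\chi$ is analytic and constant on $\omega$. This contradicts $\chi(x+L)=\chi(x)+L$.
\end{proof}

\subsection{The Burgers equation}
Let $u_0\in L^2(\R)$. Recall that the solution of \eqref{burgers} with $V(0)=u_0$ lies in $C([0,\infty);L^2)\cap C^1((0,\infty);H^n)$ for all $n$, and satisfies $\|V(t)\|^2+2\nu\int_0^t\|V_x\|^2=\|u_0\|^2$. It is given by Hopf's formula \cite{Hopf}
\[
V=-2\nu\,\Theta_x/\Theta,\qquad \Theta(t)=\Gamma_t*\Theta_0,\qquad
\Theta_0(x)=\exp\Big(-\frac1{2\nu}\int_0^xu_0\Big).
\]
Here $\Theta_t+\Theta_x=\nu\Theta_{xx}$. The function $\Theta/\Gamma_t$ is a Laplace transform of a positive function, so it is log-convex in $x$. This is Oleinik's inequality
\begin{equation}\label{oleinik}
V_x\le1/t .
\end{equation}
The following facts are standard, and we include their proofs.

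\begin{lemma}\label{lem:burgers}
\emph{(i)} If $\|u_0\|\le R$, then $\|V(t)\|_\infty\le(R+1)t^{-1/3}$ and $\|V(t)\|\to0$.

\emph{(ii)} If also $\|u_0\|_1\le R$, then $e^{-R/(2\nu)}\le\Theta\le e^{R/(2\nu)}$ and
\begin{equation}\label{Vbounds}
\|\p_x^nV(t)\|_q\le C(n,\nu,R)\,t^{-\frac{n+1}2+\frac1{2q}},\qquad n\ge0,\quad q\in\{2,\infty\}.
\end{equation}
Moreover $\|V(t)-V_M(t)\|$ is $o(t^{-1/4})$, and is $O(t^{-3/4})$ if $xu_0\in L^1$.
\end{lemma}

\begin{proof}
(i) Let $\mu(\lambda)=\sup_x|\int_x^{x+\lambda}u_0|\le R\sqrt\lambda$. Since $L^1\cap L^2$ is dense in $L^2$, we have $\mu(\lambda)=o(\sqrt\lambda)$ as $\lambda\to\infty$. Convolution with $\Gamma_t$ preserves upper and lower bounds for $\Theta(\cdot+\lambda)/\Theta$, so $|\int_x^{x+\lambda}V|\le\mu(\lambda)$. With \eqref{oleinik} this gives
\[
\|V(t)\|_\infty\le\frac{\mu(\lambda)}\lambda+\frac\lambda{2t}.
\]
The choice $\lambda=t^{2/3}$ gives the stated bound. The choice $\lambda=\varepsilon t^{2/3}$, with $\varepsilon$ arbitrary, gives $\|V(t)\|_\infty=o(t^{-1/3})$.

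In the frame moving with speed one, $(V^2)_t+\frac23(V^3)_x\le\nu(V^2)_{xx}$. Integrate this against a cutoff equal to $0$ for $|x|\le\lambda$ and to $1$ for $|x|\ge2\lambda$. We obtain
\[
\|V(T)\|^2\le4\lambda\|V(T)\|_\infty^2+\int_{|x|>\lambda}u_0^2
+CR^2\Big(\frac1\lambda\int_0^T\|V\|_\infty dt+\frac T{\lambda^2}\Big).
\]
With $\lambda=T^{2/3}$, every term tends to zero.

(ii) The bounds on $\Theta$ hold at $t=0$, hence for all $t$. Since $\Theta_x=\Gamma_t*\Theta_0'$ and $\|\Theta_0'\|_1\le C$, differentiation of $\log\Theta$ gives \eqref{Vbounds}. For $q=1,2$, the $L^q$ norm of $\Gamma_t*\Theta_0'-(\int\Theta_0')\Gamma_t$ is $o(t^{-\frac12+\frac1{2q}})$, and is $O(t^{-1+\frac1{2q}})$ if $x\Theta_0'\in L^1$. As $\int\Theta_0'=(e^{-M/(2\nu)}-1)\Theta_0(-\infty)$, the last assertions follow from Hopf's formula.
\end{proof}

\section{Stabilization on the line}\label{S3}

In this section $u$ solves \eqref{kdv} with $\|u_0\|\le R$, and constants $C$ depend only on $L$, $\omega$, $k$ and $R$. We measure local oscillation by
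\[
[f]^2=\iint_{|x-y|\le L}|f(x)-f(y)|^2\,dx\,dy,\qquad d(t)=[u(t)].
\]
Clearly $[f]\le C\|f\|$. Splitting a translation into equal steps shows that
\begin{equation}\label{range}
\iint_{|x-y|\le A}|f(x)-f(y)|^2\,dx\,dy\le C_A[f]^2\qquad\text{for every }A>0 .
\end{equation}
Both theorems rest on the following \emph{observability inequality}, which is proved in Section \ref{S3obs}.

\begin{proposition}\label{prop:obs}
For every $T\ge0$,
\begin{equation}\label{obs}
\int_T^\infty d(t)^2\,dt\le C\big(\|u(T/2)\|^2+e^{-T}\|u_0\|^2\big).
\end{equation}
In particular $\int_0^\infty d^2\,dt\le C$.
\end{proposition}

\subsection{An approximate Burgers equation}
Call an integral operator $\mathcal T$ \emph{local} if its kernel is bounded and vanishes for $|x-y|$ large. For such an operator, \eqref{range} and the Cauchy--Schwarz inequality give
\begin{equation}\label{local}
\|\mathcal Tf-(\mathcal T1)f\|\le C[f],\qquad
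\|\mathcal T(f^2)-(\mathcal T1)f^2\|_1\le C\|f\|\,[f].
\end{equation}
Let $\rho\in C_c^\infty(\R)$ be the convolution of $L^{-1}1_{(-L/2,L/2)}$ with an even mollifier. If $f$ is periodic, $\rho*f$ is constant and equal to the mean of $f$. Define
\[
v=\mathcal Au:=\rho*u-\rho'*(\eta u).
\]

\begin{proposition}\label{prop:eff}
There are $r$ and $h$ such that
\begin{equation}\label{eff}
v_t+v_x+vv_x-\nu v_{xx}=r_x+h_{xx}
\end{equation}
and, at every time,
\begin{equation}\label{errors}
\|u-v\|+\|h\|\le Cd,\qquad \|r\|_1\le C\|u\|\,d .
\end{equation}
For every $n$, the functions $v,r,h$ are continuous in time with values in $H^n(\R)$, with norms at most $C_n$.
\end{proposition}

\begin{proof}
Let $\psi\in C_c^\infty(\R)$, $\varphi=\rho*\psi$ and $\Psi=\varphi+\eta\varphi'$. Then $\langle v,\psi\rangle=\langle u,\Psi\rangle$. By \eqref{cell},
\begin{equation}\label{adj}
\begin{split}
-\cL^*\Psi={}&(\varphi'+\eta\varphi'')+3\eta''\varphi''+(1+3\eta')\varphi'''+\eta\varphi''''\\
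&+k\big(\varphi'\,\G\chi-\G\Psi\big).
\end{split}
\end{equation}
At $x\in\omega_j$, the last bracket is the mean over $y\in\omega_j$ of
\[
\varphi(y)-\varphi(x)-(y-x)\varphi'(x)+\eta(y)\big(\varphi'(y)-\varphi'(x)\big).
\]
Therefore $\varphi'\,\G\chi-\G\Psi=\mathcal N\varphi''$, where
\[
\mathcal Nf(x)=\sum_j\frac{1_{\omega_j}(x)}{|\omega|}\int_{\omega_j}\int_x^y\big(\chi(y)-\sigma\big)f(\sigma)\,d\sigma\,dy .
\]
This identity holds for every smooth $\varphi$. With $\varphi=x^2/2$ it gives $\int_0^L\mathcal N1=\int_\omega x\,G\chi$, which equals $L\nu/k$ by \eqref{nu2}. The operator $\mathcal N$ is local, acts on each cell $(jL,(j+1)L)$ separately, and commutes with translation by $L$. Hence $k\mathcal N^*1$ is periodic with mean $\nu$.

Insert \eqref{adj} and $\Psi'=(1+\eta')\varphi'+\eta\varphi''$ in \eqref{weak}. This gives
\[
v_t+v_x+\tfrac12\p_x\mathcal B(u^2)=\p_x^2\mathcal Hu,
\]
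where
\begin{align*}
\mathcal Bf&=\rho*\big((1+\eta')f\big)-\rho'*(\eta f),\\
\mathcal Hf&=\rho*\big(3\eta''f+k\mathcal N^*f\big)-\rho'*\big((1+3\eta')f\big)+\rho''*(\eta f).
\end{align*}
The operators $\mathcal A,\mathcal B,\mathcal H$ are local, map $L^1$ and $L^2$ continuously into every $H^n$, and satisfy
\[
\mathcal A1=\mathcal B1=1,\qquad \mathcal H1=\nu .
\]
Set $h=\mathcal Hu-\nu v$ and $r=\frac12(v^2-\mathcal B(u^2))$. Then \eqref{eff} holds. The estimates \eqref{errors} follow from \eqref{local}, on writing
\[
h=(\mathcal Hu-\nu u)+\nu(u-v),\qquad 2r=(v-u)(v+u)+\big(u^2-\mathcal B(u^2)\big).\qedhere
\]
\end{proof}

\subsection{Comparison with the Burgers flow}
Let $V$ solve \eqref{burgers} with $V(0)=u_0$. The function $\rho_1(x)=\int_{-\infty}^x\rho-1_{\{x>0\}}$ is bounded and compactly supported. Put $w_0=\rho_1*u_0-\rho*(\eta u_0)$, so that $w_0'=v(0)-u_0$, and
\[
w(t)=w_0+\int_0^t\Big(V-v+\tfrac12(V^2-v^2)+\nu(v-V)_x+r+h_x\Big)d\sigma .
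\]
The integrand lies in $L^2(0,T;L^2)$ for every $T$, by the energy identity for $V$. By \eqref{eff} and \eqref{burgers},
\begin{equation}\label{eqw}
w_x=v-V,\qquad w_t+(1+V)w_x+\tfrac12w_x^2-\nu w_{xx}=r+h_x .
\end{equation}
Thus $w\in C([0,\infty);H^1)\cap C^1((0,\infty);H^n)$ for all $n$. Using also Lemma \ref{lem:burgers}(i),
\begin{equation}\label{wbounds}
\sup_{0\le t\le1}\|w(t)\|_{H^1}\le C,\qquad \sup_{t\ge1}\|w_x(t)\|_\infty\le C .
\end{equation}
Define
\begin{gather*}
F(w)=\cosh(w/\nu)-1,\qquad E(t)=\|u(t)\|+\|V(t)\|\le2R,\\
\Phi(t)=\int F(w)\,dx,\qquad D(t)=\int\big(1+F(w)\big)w_x^2\,dx .
\end{gather*}
For $t\ge1$, by \eqref{wbounds}, $\cosh(w/\nu)$ varies by at most a factor $C$ on any unit interval. Hence
\begin{equation}\label{sup1}
\|1+F(w)\|_\infty\le C(1+\Phi).
\end{equation}
Also $\nu^2F'^2=F(F+2)$. So $\|F(w)\|_\infty\le\int|F'(w)w_x|\le C(\Phi D)^{1/2}$, and
\begin{equation}\label{sup2}
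\|F'(w)\|_\infty\le C(\Phi D)^{1/4}+C(\Phi D)^{1/2}.
\end{equation}

\begin{proposition}\label{prop:comp}
Let $\gamma=1$, or let $\gamma=0$ and assume in addition $\|u_0\|_1\le R$. Then for all $T\ge1$,
\begin{equation}\label{comp}
T^{-\gamma}\Phi(T)+\int_1^Tt^{-\gamma}\|u-V\|^2dt
\le C\Big(1+\int_1^Tt^{-2\gamma/3}(Ed)^{4/3}dt\Big)^{3/2}.
\end{equation}
\end{proposition}

\begin{proof}
Take the weight $p=1/t$ if $\gamma=1$, and $p=\Theta$ if $\gamma=0$. In both cases $C^{-1}t^{-\gamma}\le p\le Ct^{-\gamma}$, $|p_x|\le C|V|p$, and
\begin{equation}\label{weight}
p_t+\big((1+V)p\big)_x+\nu p_{xx}\le0 .
\end{equation}
Indeed, for $p=1/t$ this is \eqref{oleinik}. For $p=\Theta$ equality holds, because $V\Theta=-2\nu\Theta_x$.

Let $P=\int pF(w)\,dx$, which is comparable to $t^{-\gamma}\Phi$. Multiply the evolution equation in \eqref{eqw} by $pF'(w)$, integrate by parts and use \eqref{weight}:
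\[
P'+\int p\Big(\nu F''+\frac12F'\Big)(w)\,w_x^2
\le\int F'(w)(pr-p_xh)-\int pF''(w)w_xh .
\]
On the left, $\nu F''+\frac12F'\ge(1+F)/(2\nu)$. On the right, $F''=(1+F)/\nu^2$, and $\|pr-p_xh\|_1\le Ct^{-\gamma}Ed$ by \eqref{errors}. By \eqref{sup1}, \eqref{sup2} and Young's inequality, for $t\ge1$ and $\varepsilon>0$ the right side is at most
\begin{multline*}
Ct^{-\gamma}\Big(\big((\Phi D)^{1/4}+(\Phi D)^{1/2}\big)Ed+(1+\Phi)^{1/2}D^{1/2}d\Big)\\
\le\varepsilon t^{-\gamma}D+C_\varepsilon t^{-\gamma}\Big(\Phi^{1/3}(Ed)^{4/3}+(1+\Phi)d^2\Big).
\end{multline*}
For small $\varepsilon$ the first term is absorbed. So there is $c_0>0$ such that $Y=1+P+c_0\int_1^t\sigma^{-\gamma}D\,d\sigma$ satisfies
\[
(Y^{2/3})'\le Cd^2\,Y^{2/3}+Ct^{-2\gamma/3}(Ed)^{4/3}.
\]
We have $Y(1)\le C$ by \eqref{wbounds}, and $\int_0^\infty d^2\le C$. Gronwall's lemma bounds $Y(T)$ by the right side of \eqref{comp}. To conclude, note that $\|u-V\|^2\le2D+Cd^2$.
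\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
By H\"older's inequality,
\[
\int_1^\infty t^{-2/3}d^{4/3}dt\le\Big(\int_1^\infty t^{-2}dt\Big)^{1/3}\Big(\int_1^\infty d^2dt\Big)^{2/3}\le C .
\]
Hence \eqref{comp} with $\gamma=1$ gives $\int_1^\infty t^{-1}\|u-V\|^2dt<\infty$. So $\|u-V\|\to0$ along a sequence of times tending to infinity. Since $\|V(t)\|\to0$ and $\|u(t)\|$ is nonincreasing, $\|u(t)\|\to0$.
\end{proof}

\subsection{Decay rate and asymptotic profile}

\begin{proof}[Proof of Theorem \ref{th2}]
The statements on $V_M$ follow from \eqref{rate} and Lemma \ref{lem:burgers}(ii). The bounds \eqref{decay} and \eqref{rate} are trivial for $t\le4$. We prove them for larger $t$ in four steps.

\smallskip
\noindent\textbf{Step 1: decay of $u$ and boundedness of $w$.}
For $T\ge1$ we have $\int_1^Td^{4/3}\le CT^{1/3}$. So \eqref{comp} with $\gamma=0$ gives $\int_0^T\|u-V\|^2\le CT^{1/2}$. By \eqref{Vbounds},
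\[
T\|u(T)\|^2\le\int_0^T\|u\|^2dt\le CT^{1/2},
\]
which proves \eqref{decay}. Now \eqref{obs} yields
\begin{equation}\label{dyadic}
\int_T^\infty d^2\,dt\le CT^{-1/2},\qquad \int_T^{2T}d\,dt\le CT^{1/4}\qquad(T\ge1).
\end{equation}
Since $E\le Ct^{-1/4}$, we get $\int_T^{2T}(Ed)^{4/3}\le CT^{-1/3}$, which is summable over dyadic $T$. A second use of \eqref{comp} gives $\Phi\le C$ on $[1,\infty)$. By \eqref{sup1} and \eqref{wbounds},
\begin{equation}\label{wbdd}
\sup_{t\ge0}\|w(t)\|_\infty\le C .
\end{equation}

\noindent\textbf{Step 2: the rate on average.}
Let $\theta=\Theta e^{-w/(2\nu)}$ and $\psi=\theta-\Theta$. By \eqref{wbdd}, $C^{-1}\le\theta\le C$ and $|\psi|\le C|w|$. In particular $\|\psi(0)\|_1\le C\|w_0\|_1\le C$. Also $\psi\in C([0,\infty);L^2)$. From \eqref{eqw} we get $\theta_x=-v\theta/(2\nu)$ and
\begin{gather}
v-V=-(2\nu\psi_x+V\psi)/\theta,\label{vV}\\
\psi_t+\psi_x-\nu\psi_{xx}=-\frac\theta{2\nu}(r+h_x)=f+g_x,\notag
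\end{gather}
where $g=-\frac\theta{2\nu}h$ and $f=-\frac\theta{2\nu}\big(r+\frac{vh}{2\nu}\big)$. By \eqref{errors} and \eqref{decay},
\[
\|f\|_1\le C(1+t)^{-1/4}d,\qquad \|g\|\le Cd .
\]

Fix $T\ge2$ and $n\in\{0,1\}$. In Duhamel's formula write $\psi=\psi_1+\psi_2$. Here $\psi_1$ comes from $\psi(0)$ and the source before time $T/2$, and $\psi_2$ from the source after that time. Recall that $\|\p_x^n\Gamma_t\|=Ct^{-\frac14-\frac n2}$ and $\|\p_x^{n+1}\Gamma_t\|_1=Ct^{-\frac12-\frac n2}$. For $t\in[T,2T]$, \eqref{dyadic} gives
\begin{align*}
\|\p_x^n\psi_1(t)\|&\le CT^{-\frac14-\frac n2}\Big(1+\int_0^{T/2}\|f\|_1\Big)+CT^{-\frac12-\frac n2}\int_0^{T/2}\|g\|\\
&\le CT^{-\frac14-\frac n2}\log T .
\end{align*}
For $\psi_2$ we use Young's convolution inequality in time, except for the contribution of $g$ when $n=1$, where we use the energy estimate for the heat equation. With $J=(T/2,2T)$,
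\[
\|\p_x^n\psi_2\|_{L^2(J;L^2)}
\le CT^{\frac34-\frac n2}\|f\|_{L^2(J;L^1)}+CT^{\frac12-\frac n2}\|g\|_{L^2(J;L^2)}
\le CT^{\frac14-\frac n2}.
\]
Insert these bounds in \eqref{vV}, and use $\|V\|_\infty\le Ct^{-1/2}$ and $\|u-v\|\le Cd$. We obtain
\begin{equation}\label{avg}
\frac1T\int_T^{2T}\|u-V\|^2dt\le CT^{-3/2}\log^2T .
\end{equation}

\noindent\textbf{Step 3: an approximate solution of \eqref{kdv}.}
We look for
\[
W=V+a_1V_x+a_2V_{xx}+a_3VV_x
\]
with periodic $a_i\in W^{3,\infty}$, such that $\mathcal E=W_t+\cL W+WW_x$ satisfies
\begin{equation}\label{res}
\|\mathcal E(t)\|\le Ct^{-7/4}\qquad(t\ge1).
\end{equation}
For periodic $a\in W^{3,\infty}$ define the bounded periodic functions
\begin{gather*}
\mathcal M_ia(x)=\sum_j\frac{1_{\omega_j}(x)}{i!\,|\omega|}\int_{\omega_j}a(y)(y-x)^i\,dy,\\
\cL_0a=\cL a,\qquad \cL_1a=a+3a''-k\mathcal M_1a,\qquad \cL_2a=3a'-k\mathcal M_2a .
\end{gather*}
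Note that $\mathcal M_11=-\G x$. Leibniz's rule and Taylor's formula in each cell give
\begin{equation}\label{taylor}
\Big\|\cL(a\varphi)-\sum_{i<n}(\cL_ia)\varphi^{(i)}\Big\|\le C_a\|\varphi^{(n)}\|_{H^2},\qquad n=1,2,3 .
\end{equation}
Assign the order $n+1$ to $\p_x^nV$, and add orders in products. By \eqref{Vbounds}, a monomial of order at least four is $O(t^{-7/4})$ in $L^2$. Apply \eqref{taylor} to the four terms of $W$ with $n=3,2,1,1$, and compute $W_t$ from \eqref{burgers}. Up to $O(t^{-7/4})$ in $L^2$, we find that $\mathcal E$ equals
\begin{multline*}
(\cL a_1+k\G x)V_x+(\cL a_3+a_1')VV_x\\
+\big(\cL a_2+\nu+3a_1''-k\mathcal M_21-k\mathcal M_1a_1\big)V_{xx}.
\end{multline*}
By Lemma \ref{lem:cell} we can choose $a_1$ and $a_3$ so that the first two brackets vanish. We can do the same for the third if $k\int_0^L(\mathcal M_21+\mathcal M_1a_1)=L\nu$. Now
\[
\int_0^L\mathcal M_21=\int_\omega x\,Gx,\qquad \int_0^L\mathcal M_1a_1=\int_\omega a_1\,Gx,
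\]
and
\[
k\int_\omega a_1\,Gx=-\int_0^La_1\,\cL^*\eta=-\int_0^L\eta\,\cL a_1=k\int_\omega\eta\,Gx .
\]
So the condition reads $k\int_\omega\chi\,Gx=L\nu$, which is \eqref{nu2}. This proves \eqref{res}. By \eqref{Vbounds} we also have, for $t\ge1$,
\begin{equation}\label{Wb}
\|W-V\|\le Ct^{-3/4},\qquad \|W_x\|_\infty\le C/t .
\end{equation}

\noindent\textbf{Step 4: the rate at every time.}
Expand $\|u-W\|^2$, and use \eqref{energy} and \eqref{weak} with $\Psi=W$. For $t\ge1$ this gives
\begin{align*}
\frac d{dt}\|u-W\|^2&=-2k\|\G(u-W)\|^2-\int W_x(u-W)^2-2\langle\mathcal E,u-W\rangle\\
&\le\frac Ct\|u-W\|^2+Ct^{-5/2}.
\end{align*}
By \eqref{avg} and \eqref{Wb}, there is $t_0\in[T,2T]$ with $\|(u-W)(t_0)\|\le CT^{-3/4}\log T$. Gronwall's lemma on $[t_0,2T]$ gives the same bound at time $2T$. Together with \eqref{Wb}, this is \eqref{rate} at $t=2T$.
\end{proof}

\subsection{Proof of the observability inequality}\label{S3obs}

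\begin{proof}[Proof of Proposition \ref{prop:obs}]
Choose nondegenerate intervals $[x_1,x_2]\subset\omega_{-1}$ and $[x_3,x_4]\subset\omega_2$, and let $K=[x_1,x_4]$. Then $[0,2L]\subset[x_2,x_3]$. Take $\phi\in C^\infty(\R)$ supported in $K$, with $\phi=1$ on $[x_2,x_3]$. For $t_0\ge0$ let
\[
\zeta(t)=\min(t,1)\,e^{-|t-t_0|}\quad(t\ge0),\qquad \zeta(t)=0\quad(t<0).
\]
We apply Proposition \ref{prop:carleman} to $z=\zeta\phi u_x$.

Put $m=m_{-1}(u)$, $U=u-m$ and $c=1+\frac12(u+m)$. Then $u_x+uu_x=(cU)_x$, and $\|c(t)\|_{L^2(K)}\le C$ by \eqref{energy}. Near the support of $\phi'$ we have $u_x=(\G u)_x$. Differentiating \eqref{kdv} in $x$ therefore gives
\[
z_t+z_{xxx}=\zeta'\phi U_x-\zeta\phi(cU)_{xx}
+\zeta\big(3\phi'\p_x^2+3\phi''\p_x+\phi'''-k\phi\big)(\G u)_x .
\]
By Leibniz's rule the right side is $\sum_{i=0}^3\p_x^if_i$, where $f_3=3\zeta\phi'\G u$ and
\[
|f_0|+|f_1|+|f_2|\le C1_K\big(|\zeta'U|+\zeta|cU|+\zeta|\G u|\big).
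\]
The primitive of $z$ that vanishes to the left of $K$ is $Z=\zeta(\phi U-\int_{x_1}^x\phi'U)$. The function $U-\G u$ is zero on $[x_1,x_2]$ and independent of $x$ on $[x_3,x_4]$. Hence, on $K$,
\[
Z-\zeta U=\zeta\Big((\phi-1)\G u-\int_{x_1}^x\phi'\,\G u\Big).
\]
Moreover $\|e^{-sx}cU\|_{L^1(K)}\le C\|e^{-sx}U\|_{L^2(K)}$. Proposition \ref{prop:carleman} now gives, with $C_0$ independent of $s\ge1$,
\begin{multline}\label{cellobs}
\int\zeta^2\|e^{-sx}U\|_{L^2(K)}^2dt
\le\frac{C_0}s\int(\zeta^2+\zeta'^2)\|e^{-sx}U\|_{L^2(K)}^2dt\\
+C_s\int\zeta^2\|\G u\|_{L^2(K)}^2dt .
\end{multline}
Fix $s=\max(1,4C_0)$.

The translates $u(\cdot+jL)$ solve the same equation, so they satisfy \eqref{cellobs} with the same constants. Set
\[
N(t)^2=\sum_j\int_Ke^{-2sx}\big|u(x+jL,t)-m_{j-1}(u(t))\big|^2dx .
\]
Jensen's inequality and \eqref{range} give $N\le Cd$. Conversely $d\le CN$, because any two points at distance at most $L$ lie in a common interval $[jL,(j+2)L]$. Summing over $j$,
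\[
\int\zeta^2N^2dt\le\frac14\int(\zeta^2+\zeta'^2)N^2dt+C\int\zeta^2\|\G u\|^2dt .
\]
These integrals are finite, since $N\le C\|u_0\|$. For $t>1$ we have $|\zeta'|=\zeta$ almost everywhere. On $(0,1)$, both $|\zeta'|$ and $e^{-|t-t_0|}$ are at most $Ce^{-t_0}$. It follows that
\[
\int_0^\infty e^{-2|t-t_0|}d^2\,dt\le C\int_0^\infty e^{-2|t-t_0|}\|\G u\|^2dt+Ce^{-2t_0}\|u_0\|^2 .
\]
Integrate over $t_0\in(T,\infty)$. The weight $\int_T^\infty e^{-2|t-t_0|}dt_0$ is at least $\frac12$ for $t\ge T$, at most $1$ for all $t$, and at most $e^{-T}$ for $t\le T/2$. So \eqref{obs} follows from \eqref{energy}.
\end{proof}

\section{Large gains and further comments}\label{S4}

\subsection{The effective viscosity for a large gain}

\begin{proof}[Proof of Theorem \ref{th3}]
Let $\kappa=k^{1/3}$, $f=G\chi$ and $q=\chi'$. The function $q$ is periodic and $C^1$, with $\int_0^Lq=L$. By \eqref{cell}, $q''+q=1$ in $(l,L)$, while in $(0,l)$ we have $q=f'$ and $f'''+f'-kf=1$.

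\smallskip
\noindent\textbf{First case: $\delta\notin2\pi\Z$.}
The equation $\lambda^3+\lambda=k$ has roots $\lambda_0,\lambda_1,\bar\lambda_1$, with $\lambda_0/\kappa\to1$ and $\lambda_1/\kappa\to\epsilon:=e^{2\pi i/3}$. There are $\alpha,A,B\in\R$ and $\beta\in\mathbb C$, depending on $k$, such that
\begin{align*}
f&=-k^{-1}+\alpha\lambda_0^{-2}e^{\lambda_0(x-l)}+\re\big(\beta\lambda_1^{-1}e^{\lambda_1x}\big)&&\text{in }(0,l),\\
q&=1+A\cos(x-l)+B\sin(x-l)&&\text{in }(l,L).
\end{align*}
We use the continuity of $q$ and $q'$ at $l$, the relations $q(0)=q(L)$ and $q'(0)/\kappa=q'(L)/\kappa$, and $\int_0^Lq=L$. These are five real linear equations in five real unknowns. As $k\to\infty$, their coefficients converge to those of the system
\begin{gather*}
1+A=0,\qquad B=\alpha,\qquad \re\beta=1+A\cos\delta+B\sin\delta,\\
\re(\epsilon\beta)=0,\qquad A\sin\delta+B(1-\cos\delta)=l .
\end{gather*}
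This system is nonsingular because $\cos\delta\ne1$. So the unknowns converge to its solution. In particular $\beta\to\beta_\infty$, with
\[
\re(\epsilon\beta_\infty)=0,\qquad
\re\beta_\infty=1-\cos\delta+\frac{(l+\sin\delta)\sin\delta}{1-\cos\delta}=2+l\cot\frac\delta2 .
\]
The first two terms of $\sqrt k\,f$ tend to zero in $L^2(0,l)$. In the third we substitute $X=\kappa x$, and obtain
\[
L\nu=k\int_0^lf^2dx\longrightarrow\int_0^\infty Y^2dX,\qquad
Y(X)=\re\big(\beta_\infty\epsilon^{-1}e^{\epsilon X}\big).
\]
Since $Y'''=Y$ and $Y''(0)=0$, the limit equals
\[
\Big[YY''-\tfrac12Y'^2\Big]_0^\infty=\tfrac12Y'(0)^2=\tfrac12(\re\beta_\infty)^2 .
\]

\noindent\textbf{Second case: $\delta\in2\pi\Z$.}
Since $\eta'+\eta'''=0$ in the gap, $\eta,\eta',\eta''$ take the same values at $l$ and $L$, hence at $l$ and $0$. We may therefore expand \eqref{cell} in Fourier series on $(0,l)$, with frequencies $\xi_n=2\pi n/l$. The coefficients satisfy $f_0=0$ and, for $n\ne0$,
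\[
f_n=i/\xi_n+\eta_n,\qquad i(\xi_n-\xi_n^3)\eta_n=kf_n .
\]
Parseval's identity gives
\[
\nu=\frac{kl}L\sum_{n\ne0}\frac{(\xi_n^2-1)^2}{k^2+\xi_n^2(\xi_n^2-1)^2}.
\]
In the variable $X=\xi_n/\kappa$ the mesh is $2\pi/(l\kappa)$. For $\kappa\ge1$, the summand multiplied by $\kappa^2$ is at most $\min\{(1+X^2)^2,X^{-2}\}$. By dominated convergence,
\[
\frac\nu{\kappa^2}\longrightarrow\frac{l^2}{2\pi L}\int_\R\frac{X^4}{1+X^6}\,dX=\frac{l^2}{3L}.\qedhere
\]
\end{proof}

\subsection{Comments on the results}
Theorem \ref{th3} gives three responses to a large gain. For most geometries the viscosity saturates at a positive value. If $l\cot(\delta/2)=-2$, for instance when $l=2$ and $\delta=3\pi/2$, it tends to zero, so a very large gain is counterproductive. It is unbounded only when $\delta\in2\pi\Z$.

The positive multiples of $2\pi$ are among Rosier's critical lengths \cite{Rosier}. On such an interval the undamped linear problem has the stationary solution $1-\cos x$, which prevents decay. In the present problem, gaps of these lengths are the most favorable ones.

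\subsection{Open issues}
We do not prove that the logarithm in \eqref{rate} is necessary, although \cite{KR} suggests that it usually is. Periodicity is essential to our construction of the correctors. The decay rate for irregularly or randomly placed dampers is left open.

\appendix
\section{A Carleman inequality with a linear weight}\label{App}

\begin{proposition}\label{prop:carleman}
Let $K$ be a compact interval. Let $z\in L^2(\R_t;H^{-1}(\R))$, $f_0,f_1,f_2\in L^2(\R_t;L^1(\R))$ and $f_3\in L^2(\R^2)$ be supported in $\{x\in K\}$, and suppose that
\[
z_t+z_{xxx}=f:=\sum_{i=0}^3\p_x^if_i\qquad\text{in }\R^2 .
\]
Let $Z$ be the primitive of $z$ in $x$ that vanishes to the left of $K$. There is $C$, depending only on $K$, such that for all $s\ge1$
\[
\int\|e^{-sx}Z\|_{L^2(K)}^2dt
\le C\int\Big(\frac1s\sum_{i=0}^2\|e^{-sx}f_i\|_1^2+\|e^{-sx}f_3\|^2\Big)dt .
\]
\end{proposition}

\begin{proof}
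All convolutions are in $x$. Put $\gamma_n(x)=\frac{x^n}{n!}e^{-sx}1_{\{x>0\}}$ and
\[
g=\gamma_2*(e^{-sx}f)=e^{-sx}f_3+\sum_{i=0}^2\gamma_{2-i}*(e^{-sx}f_i).
\]
For $n\le2$ and $s\ge1$ we have $\|(1+|x|)\gamma_n\|\le Cs^{-1/2}$. The $f_i$ are supported in $K$, so Young's inequality gives, for almost every $t$,
\begin{equation}\label{gbound}
\|(1+|x|)g\|\le C\|e^{-sx}f_3\|+Cs^{-1/2}\sum_{i=0}^2\|e^{-sx}f_i\|_1 .
\end{equation}

Denote by a hat the Fourier transform in $t$. For almost every $\tau$ we have $(\p_x^3+i\tau)\hat z=\hat f$. Factor $\lambda^3+i\tau=\prod_{n=1}^3(\lambda-\lambda_n)$ and set $z_n=\prod_{m\ne n}(\p_x-\lambda_m)\hat z$. These distributions have compact support, and
\[
(\p_x-\lambda_n+s)(e^{-sx}z_n)=e^{-sx}\hat f,\qquad z_1+z_2+z_3=3\hat z_{xx}.
\]
The second identity is obtained by differentiating the factorization in $\lambda$.

For every $\mu\in\mathbb C$, the operator $\p_x-\mu$ has a fundamental solution $Q_\mu$ with $|Q_\mu|\le1$. It is $e^{\mu x}1_{\{x>0\}}$ if $\re\mu\le0$, and $-e^{\mu x}1_{\{x<0\}}$ otherwise. Because $z_n$ has compact support, $e^{-sx}z_n=Q_{\lambda_n-s}*(e^{-sx}\hat f)$. Thus
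\[
e^{-sx}\hat z_{xx}=Q*(e^{-sx}\hat f),\qquad Q=\tfrac13\sum_nQ_{\lambda_n-s},\qquad |Q|\le1 .
\]
Since $\hat Z=(\frac12x^21_{\{x>0\}})*\hat z_{xx}$, we get
\[
e^{-sx}\hat Z=\gamma_2*Q*(e^{-sx}\hat f)=Q*\hat g .
\]
The factors may be reordered because $\gamma_2\in L^1$, $Q\in L^\infty$ and $\hat f$ has compact support. Consequently, uniformly in $\tau$ and $s$,
\[
\|e^{-sx}\hat Z\|_{L^2(K)}\le|K|^{1/2}\|\hat g\|_1\le C\|(1+|x|)\hat g\| .
\]
Both extreme members are Hilbert norms in $x$. Squaring, integrating in $\tau$, and applying Plancherel's theorem and \eqref{gbound} completes the proof.
\end{proof}

\end{document}
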